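\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Basin Preservation in Modern Hopfield Retrieval without Interpolants:\\
Descent Maps and Connected Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Villatoro proved that every energy cell of a modern Hopfield network, up to the escape energy, is attracted to the same minimizer by the gradient flow, by the relaxed attention maps $\Psi_\theta$ with $0<\theta<2$, and by implicit Euler in its uniqueness regime. His proof joins consecutive iterates by a low-energy curve, built separately for each scheme. We prove the full theorem without such curves. A continuous map that fixes the minimizer and never raises the energy sends a component of a sublevel set to a connected set through the minimizer, and hence into that component. This covers the three dynamics at once, and one Taylor identity supplies the energy decrease for both discrete schemes. As a by-product, cells are also preserved by every uniquely solvable discrete-gradient scheme.
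\end{abstract}

\section{Introduction}\label{sec:intro}

In a modern Hopfield network the memories $\xi_1,\dots,\xi_N\in\mathbb{R}^d$ are encoded in the energy $E(x)=\frac12\|x\|^2-\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x}$, and a query is answered by moving downhill from it \citep{ramsauer2021}. One may follow the gradient flow, take explicit gradient steps (the step of length one is attention), or take implicit steps. These procedures can send the same query to different memories. The main theorem of \citet[Theorem~4.5]{villatoro2026} gives a region on which they agree: the component of $\{E<c\}$ around a local minimizer, for any level $c$ up to the escape energy at which other critical points enter. Such a component is called an \emph{energy cell}.

The difficulty is that a discrete step could lower the energy and still jump to another component. Villatoro excludes this by joining each iterate to the next inside the sublevel set. For explicit steps he uses a segment, controlled by a quadratic majorant (his Lemmas~2.5 and~4.3). For implicit steps he uses the path of proximal points, which needs the implicit function theorem and a comparison of two minimization problems (his Lemma~4.4). He then identifies the limit by summing dissipation inequalities for the schemes (his Theorem~3.2) and by LaSalle's principle for the flow.

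Our point is that the jump is already excluded by continuity in the \emph{query}. Let $K$ be the component of a sublevel set containing the minimizer $x^\ast$, and let $S$ be a continuous map that fixes $x^\ast$ and does not raise $E$. Then $S(K)$ is connected, contains $x^\ast$ and lies in the same sublevel set, so $S(K)\subseteq K$. Nothing needs to be known about the points between $x$ and $S(x)$. Continuity also identifies the limit, so only the sign of the energy change matters. Both interpolation lemmas, the proximal minimization problem and the summation thus disappear, and the flow is covered by its time-one map. The only new obligation is continuity of the implicit step, which takes one line.

Section~\ref{sec:framework} sets up the three dynamics, Section~\ref{sec:descent} checks that they lower the energy, and Section~\ref{sec:basins} proves the theorem. The proof is complete at the end of Section~\ref{sec:preservation}. Beyond calculus and elementary topology, it uses only Banach's fixed point theorem and the existence and Lipschitz dependence of solutions of a Lipschitz differential equation.

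\paragraph{Related work.}
The theorem and the notions of cell and escape energy are due to \citet{villatoro2026}, whose proof is the only one we know. Our Lemma~\ref{lem:curvature} reproves the bounds of his Lemma~2.1, and the first paragraph of the proof of Theorem~\ref{thm:cells} adapts the path argument of his Lemma~4.2. Confinement of iterates by connected majorants, a relative of his interpolation method, appears in \citet{jacobson2007}. A local version of the conclusion is the capture theorem of \citet{bertsekas1995}.

Our tools are classical. The accumulation-point argument is that of \citet{zangwill1969} and \citet{lasalle1976}; see \citet{mei2017} and \citet{bof2018} for modern accounts, and \citet{balint2006} for its use in estimating domains of attraction. We regard the connected-image observation as folklore of discrete Lyapunov theory and claim no priority for it. Energy decay of implicit schemes under a one-sided Lipschitz condition was studied by \citet{humphries1994}, and the inverse relation between gradient and proximal steps is used, for example, by \citet{lee2016}. What we contribute is the reduction of Villatoro's theorem to these elementary facts.

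\section{The retrieval flow and its time integrators}\label{sec:framework}

\subsection{The energy and its curvature}

Fix $\beta>0$ and $X=(\xi_1,\dots,\xi_N)\in\mathbb{R}^{d\times N}$, with largest singular value $\sigma_{\max}(X)$. For the energy $E$ above,
\[
\nabla E(x)=x-T(x),\qquad T(x)=Xp(x),\qquad p(x)=\operatorname{softmax}(\beta X^\top x).
\]
A point is \emph{critical} if $\nabla E$ vanishes there. Put $\nu=\frac{\beta}{2}\sigma_{\max}^2(X)-1$ and $\nu^+=\max\{\nu,0\}$.

\begin{lemma}[Compactness and curvature]\label{lem:curvature}
Every set $\{E\le m\}$ is compact, the map $T$ is $(1+\nu)$-Lipschitz, and $-\nu I\preceq\nabla^2E\preceq I$ everywhere.
\end{lemma}

\begin{proof}
Compactness follows from $E(x)\ge\frac12\|x\|^2-\|x\|\max_\mu\|\xi_\mu\|-\beta^{-1}\log N$. The Jacobian $DT=\beta X(\operatorname{diag}p-pp^\top)X^\top$ is symmetric. For $v\in\mathbb{R}^d$ and $a=X^\top v$, the inequality $(a_i-a_j)^2\le2a_i^2+2a_j^2$ gives
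\[
0\le v^\top DT\,v=\frac\beta2\sum_{i\ne j}p_ip_j(a_i-a_j)^2\le2\beta\sum_ip_i(1-p_i)a_i^2\le\frac\beta2\|a\|^2\le(1+\nu)\|v\|^2 .
\]
So $0\preceq DT\preceq(1+\nu)I$, and $\nabla^2E=I-DT$.
\end{proof}

\subsection{Three retrieval maps}

The field $\nabla E$ is Lipschitz with constant $L=2+\nu$. Hence $\dot x=-\nabla E(x)$ has a global flow $\varphi_t$, and
\begin{equation}\label{eq:gronwall}
\|\varphi_t(x)-\varphi_t(x')\|\le e^{Lt}\|x-x'\|\qquad(t\ge0).
\end{equation}
The \emph{relaxed attention map} is $\Psi_\theta(x)=(1-\theta)x+\theta T(x)=x-\theta\nabla E(x)$.

The \emph{implicit Euler step} of size $h>0$ from $x$ is a solution $y$ of
\begin{equation}\label{eq:ie}
y=x-h\nabla E(y),\qquad\text{equivalently}\qquad y=\frac{x+hT(y)}{1+h}.
\end{equation}
The \emph{uniqueness regime} is $h\nu<1$, that is, $0<h<1/\nu^+$ with $1/0=\infty$. There the right-hand side of the second equation is a contraction in $y$, with factor $h(1+\nu)/(1+h)<1$. So \eqref{eq:ie} has exactly one solution, denoted $\Phi_h(x)$. The proximal map and the local branch of \citet{villatoro2026} both solve \eqref{eq:ie}, so in this regime they agree with $\Phi_h$.

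\section{Energy dissipation and descent maps}\label{sec:descent}

\begin{definition}[Descent map]\label{def:descent}
A \emph{descent map} is a continuous map $S:\mathbb{R}^d\to\mathbb{R}^d$ such that $S(x)=x$ when $x$ is critical and $E(S(x))<E(x)$ otherwise.
\end{definition}

\begin{proposition}[The three maps descend]\label{prop:descent}
The maps $\varphi_1$, $\Psi_\theta$ for $0<\theta<2$, and $\Phi_h$ for $0<h<1/\nu^+$ are descent maps.
\end{proposition}

\begin{proof}
Each map fixes the critical points, by uniqueness in the cases of $\varphi_1$ and $\Phi_h$. Continuity is clear for $\Psi_\theta$ and is \eqref{eq:gronwall} for $\varphi_1$. For $y=\Phi_h(x)$ and $y'=\Phi_h(x')$, equation \eqref{eq:ie} gives $(1+h)\|y-y'\|\le\|x-x'\|+h(1+\nu)\|y-y'\|$, so $\|y-y'\|\le\|x-x'\|/(1-h\nu)$.

Now let $x$ be noncritical. Then $E(x)-E(\varphi_1(x))=\int_0^1\|\nabla E(\varphi_t(x))\|^2\,dt>0$. For the two schemes, Taylor's formula and Lemma~\ref{lem:curvature} give, for every $z\in\mathbb{R}^d$ and $s\in\mathbb{R}$,
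\begin{equation}\label{eq:taylor}
E\big(z+s\nabla E(z)\big)-E(z)=s\,\big(1+\tfrac12s\lambda\big)\,\|\nabla E(z)\|^2
\qquad\text{for some }\lambda\in[-\nu,1].
\end{equation}
For $z=x$ and $s=-\theta$ the right-hand side is negative, so $E(\Psi_\theta(x))<E(x)$. For $z=\Phi_h(x)$ and $s=h$ we have $z+s\nabla E(z)=x$, and $\nabla E(z)\ne0$, since otherwise $x=z$ would be critical. The right-hand side is then positive, so $E(\Phi_h(x))<E(x)$.
\end{proof}

\section{Basins of attraction}\label{sec:basins}

\subsection{Cells and the escape energy}

\begin{definition}[Basins and cells; \citealp{villatoro2026}]\label{def:cells}
Let $x^\ast$ be a local minimizer of $E$. Its basins under the flow and under a map $S$ are
\[
\mathcal{B}(x^\ast)=\{x:\varphi_t(x)\to x^\ast\text{ as }t\to\infty\},\qquad
\mathcal{B}_S(x^\ast)=\{x:S^k(x)\to x^\ast\text{ as }k\to\infty\}.
\]
For $c>E(x^\ast)$, the \emph{cell} $U_c(x^\ast)$ is the connected component of $x^\ast$ in $\{E<c\}$. The \emph{escape energy} $c^\ast(x^\ast)\in[E(x^\ast),\infty]$ is the supremum of $E(x^\ast)$ and of all levels $b>E(x^\ast)$ for which $x^\ast$ is the only critical point in $U_b(x^\ast)$.
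\end{definition}

\subsection{Preservation by descent maps}\label{sec:preservation}

\begin{theorem}[Cell preservation]\label{thm:cells}
Let $x^\ast$ be a local minimizer of $E$, and let $c$ be finite with $E(x^\ast)<c\le c^\ast(x^\ast)$. Then $x^\ast$ is the only critical point in $U_c(x^\ast)$, and $U_c(x^\ast)\subseteq\mathcal{B}_S(x^\ast)$ for every descent map $S$. In particular,
\begin{equation}\label{eq:main}
U_c(x^\ast)\;\subseteq\;\mathcal{B}(x^\ast)\;\cap\bigcap_{0<\theta<2}\mathcal{B}_{\Psi_\theta}(x^\ast)\;\cap\bigcap_{0<h<1/\nu^+}\mathcal{B}_{\Phi_h}(x^\ast).
\end{equation}
\end{theorem}

\begin{proof}
Let $x\in U_c(x^\ast)$. The cell is open and connected, so it contains a path from $x^\ast$ to $x$. Let $m<c$ be the maximum of $E$ on this path, and let $K$ be the component of $\{E\le m\}$ containing the path. As a component of a compact set, $K$ is compact. Since $E(x^\ast)\le m<c^\ast(x^\ast)$, some level $b>m$ has $x^\ast$ as the only critical point in $U_b(x^\ast)$, and $K\subseteq U_b(x^\ast)$. Thus $x^\ast$ is the only critical point in $K$. As $x\in K$ was arbitrary in the cell, this proves the first claim.

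Let $S$ be a descent map. The set $S(K)$ is connected, lies in $\{E\le m\}$ and contains $S(x^\ast)=x^\ast$. Hence $S(K)\subseteq K$.

The iterates $x^k=S^k(x)$ therefore stay in $K$, and $E(x^k)$ decreases to a limit $e$. If a subsequence $x^{k_j}$ tends to $y\in K$, then
\[
E(S(y))=\lim_jE(x^{k_j+1})=e=E(y).
\]
So $y$ is critical, and $y=x^\ast$. By compactness, $x^k\to x^\ast$.

By Proposition~\ref{prop:descent} this applies to $\Psi_\theta$, $\Phi_h$ and $\varphi_1$. Finally, \eqref{eq:gronwall} gives $\|\varphi_{k+t}(x)-x^\ast\|\le e^L\|\varphi_1^k(x)-x^\ast\|$ for $0\le t\le1$, so the flow converges as well.
\end{proof}

Inclusion \eqref{eq:main} is Theorem~4.5 of \citet{villatoro2026}, with the same ranges of $\theta$ and $h$, with the endpoint $c=c^\ast(x^\ast)$, and with no condition on $\beta$ or $X$.

\subsection{A by-product at second order}\label{sec:dg}

A \emph{discrete gradient} is a continuous map $\bar\nabla E:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}^d$ with $\bar\nabla E(x,x)=\nabla E(x)$ and $\langle\bar\nabla E(x,y),y-x\rangle=E(y)-E(x)$ \citep{gonzalez1996,mqr1999}. Gonzalez's midpoint rule and the average vector field $\int_0^1\nabla E(x+s(y-x))\,ds$ are examples that give second-order schemes; for solvability in general see \citet{ehrhardt2018}. \citet[Section~5.3]{villatoro2026} leaves open whether the midpoint scheme has an interpolant that would extend his theorem to it. Wherever the step is unique, none is needed.

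\begin{corollary}[Discrete-gradient schemes]\label{cor:dg}
Let $h>0$, and suppose that $y=x-h\bar\nabla E(x,y)$ has exactly one solution $y=S(x)$ for every $x$. Then $U_c(x^\ast)\subseteq\mathcal{B}_S(x^\ast)$ for all $x^\ast$ and $c$ as in Theorem~\ref{thm:cells}. For the average vector field, the hypothesis holds whenever $h\nu<2$.
\end{corollary}

\begin{proof}
We have $E(S(x))=E(x)-\|S(x)-x\|^2/h$, and by uniqueness $S(x)=x$ exactly when $x$ is critical. If $x_n\to x$, the points $S(x_n)$ lie in a compact sublevel set and all their accumulation points solve the equation at $x$, so $S(x_n)\to S(x)$. Thus $S$ is a descent map. For the average vector field the equation reads
\[
\big(1+\tfrac h2\big)\,y=\big(1-\tfrac h2\big)\,x+h\int_0^1T\big(x+s(y-x)\big)\,ds .
\]
This is a fixed point problem in $y$ with Lipschitz constant at most $h(1+\nu)/(2+h)$, which is less than one when $h\nu<2$.
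\end{proof}

\begin{remark}[Limits of the argument]
Lowering the energy is not enough on its own. For large steps the global proximal map leaves the cell of a non-global minimizer \citep[Proposition~4.7]{villatoro2026}. It then fails to be a descent map, because it moves that minimizer. We also make no claim about discrete-gradient steps with several solutions, and we have not determined the uniqueness range of the midpoint rule.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Cell preservation follows from three properties of the update: it is continuous, it fixes the critical points, and it lowers the energy elsewhere. The log-sum-exp structure enters only through Lemma~\ref{lem:curvature}, so the same proof applies to every $C^2$ energy with compact sublevel sets and $-\nu I\preceq\nabla^2E\preceq I$. To extend the theorem to another one-step scheme, it suffices to check these three properties.

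\end{document}
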